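# A SHORT PROOF OF THE SOLVABILITY OF LONG RUN BELLMAN EQUATIONS IN SCALAR LINEAR CONVEX CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duncan, Pasik-Duncan and Stettner solved the long run exponential Bellman equation for a controllable scalar linear system with i.i.d. symmetric noise and nonnegative, even, strictly convex costs. A short, elementary proof of their theorem is given. It uses only one of their two integrability assumptions, a finite exponential moment for the cost of cancelling a single disturbance, and it does not need strict convexity. The same argument solves the average cost per unit time equation when that cost has a finite mean.

2020 *Mathematics Subject Classification*: Primary 93E20; Secondary 90C40.

*Key words and phrases*: Bellman equation, risk sensitive control, convex costs, vanishing discount.

## 1. Introduction

We consider the scalar controlled system

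$$x_{n+1}=ax_n+bu_n+cW_{n+1},\qquad x_0=x, \tag{1}$$

where $b\neq0$ and the random variables $W_n$ are i.i.d. and symmetric. A strategy $V=(u_0,u_1,\dots)$ is a real sequence adapted to $\mathcal F_n=\sigma\{W_1,\dots,W_n\}$. The cost of one step is $f(x_n)+g(u_n)$. Throughout, $f,g:\mathbb R\to[0,\infty)$ are convex and even, and we write $\bar f=f-f(0)$ and $\bar g=g-g(0)$.

Long run problems for this model were studied by Duncan, Pasik-Duncan and Stettner [3]. Their main result, Theorem 8.1, solves the Bellman equation for the exponential functional with risk parameter $\gamma$. Its proof starts from the discounted exponential problem, whose Bellman equation links the parameters $\gamma$ and $\gamma\beta$. Letting $\beta\to1$ therefore yields an infinite chain of equations. To reduce the chain to one equation, the proof uses convexity in $\gamma$, an analysis of successive differences and a second compactness argument.

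Here the discount factor is placed in front of the logarithm of the expectation. The risk parameter then stays fixed and no chain appears. The passage to the limit rests on one inequality, (4) below, which supplies an integrable majorant once each integrand is divided by its own expectation. The only tools are elementary convexity, Hölder's inequality, Fatou's lemma and the Ascoli–Arzelà theorem.

Several ingredients are known. This way of discounting is due to Hansen and Sargent [5] in the linear quadratic Gaussian case. Cavazos-Cadena and Hernández-Hernández [1], [2] used stationary discounted approximations of risk sensitive averages on finite state spaces. Convexity as a source of equicontinuity appears in [4]. From [3] we take the class of even convex functions and the bound obtained by steering the state to zero, and the facts needed about both are proved below. For general state spaces and unbounded costs, Jaśkiewicz [6] obtained an optimality inequality rather than an equation. In a portfolio problem, Jelito and Stettner [7] recently avoided a similar chain of equations by a Schauder fixed point argument. Their value functions are bounded, so the integrability question met here (see Remark 5.3) does not arise for them.

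Sections 2 and 3 contain the whole proof of Theorem 8.1 of [3], and Theorem 9.1 of [3] follows from it. Section 4 records the additive case, which is Theorem 5.1 of [3]. Section 5 is a supplement. It shows that, under all the assumptions of [3], the constant we construct is the optimal cost.

## 2. Discounted operators

Fix $\gamma>0$ and put $\xi=cW_1$ and $\rho(X)=\ln E[e^X]$. The functional $\rho$ depends only on the law of $X$, is monotone, and satisfies $\rho(0)=0$ and $\rho(X+r)=\rho(X)+r$ for constants $r$. It is convex by Hölder's inequality. If $X_n\to X$ pointwise, with the value $-\infty$ allowed, Fatou's lemma gives:

- (F1) $\rho(X)\le\liminf\rho(X_n)$ when $X_n\ge0$;
- (F2) $\rho(X)\ge\limsup\rho(X_n)$ when $X_n\le Y$ for some $Y\ge0$ with $\rho(Y)<\infty$.

We take $y=ax+bu$ as the decision variable and define

$$\ell(x,y)=\gamma\bar f(x)+\gamma\bar g\Big(\frac{y-ax}{b}\Big),\qquad h_z(x)=\min_{|y|\le|z|}\ell(x,y),\qquad Rv(y)=\rho\big(v(y+\xi)\big).$$

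The function $\ell$ is nonnegative, jointly convex and jointly even, and $\ell(0,0)=0$. If $v\ge0$ is convex and even, then so is $Rv:\mathbb R\to[0,\infty]$, by the properties of $\rho$ and the symmetry of $\xi$. In particular $Rv(y)$ is nondecreasing in $|y|$.

The quantity $K(z)=\rho(h_z(z+\xi))$ is the cost of returning to $[-|z|,|z|]$ after one disturbance at $z$. In this section we assume only that

$$K(0)<\infty. \tag{2}$$

The function $(x,z)\mapsto h_z(x)$ is convex on $\mathbb R\times[0,\infty)$, being a partial minimum of a convex function over a convex set. Hence the even function $K$ is convex on $[0,\infty)$, and

$$Z=\{z\in\mathbb R:K(z)<\infty\}$$

is a symmetric interval containing $0$. It may be $\{0\}$ or $\mathbb R$.

Let $\mathcal C$ be the class of convex even functions $v:\mathbb R\to[0,\infty)$ such that $Rv$ is finite on $Z$. For $v\in\mathcal C$ and $\beta\in(0,1]$ put

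$$S_\beta v(x)=\inf_{y\in Z}\big[\ell(x,y)+\beta Rv(y)\big]. \tag{3}$$

The restriction to $Z$ will be removed once a solution has been found.

**LEMMA 2.1.** *The operator $S_\beta$ is monotone and maps $\mathcal C$ into itself. For $v\in\mathcal C$ and $z\in Z$,*

$$\gamma\bar f+\beta Rv(0)\le S_\beta v\le h_z+\beta Rv(z). \tag{4}$$

*In particular $S_\beta v(0)=\beta Rv(0)$.*

*Proof.* Monotonicity is clear. The first inequality holds because $Rv(y)\ge Rv(0)$. For the second, restrict the infimum to $|y|\le|z|$, where $Rv(y)\le Rv(z)$. The bracket in (3) is jointly convex and even on $\mathbb R\times Z$, so $S_\beta v$ is convex and even. Finally, (4) gives

$$R(S_\beta v)(z)\le K(z)+\beta Rv(z)<\infty,\qquad z\in Z, \tag{5}$$

so $S_\beta v\in\mathcal C$. ∎

The next lemma justifies both passages to the limit in Section 3.

**LEMMA 2.2.** *Let $v_n\in\mathcal C$ converge pointwise to a finite function $v$, and suppose that*

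$$v_n\le h_z+Rv_n(z)\qquad\text{for all } n \text{ and all } z\in Z. \tag{6}$$

*Then $v\in\mathcal C$, and $S_{\beta_n}v_n\to S_\beta v$ pointwise whenever $\beta_n\to\beta$ in $(0,1]$.*

*Proof.* Fix $z\in Z$. The variables $X_n=v_n(z+\xi)-Rv_n(z)$ satisfy

$$\rho(X_n)=0,\qquad X_n\le h_z(z+\xi).$$

Since $K(z)<\infty$, we may apply (F2) along a subsequence on which $Rv_n(z)$ tends to $L=\limsup Rv_n(z)\in[0,\infty]$. This gives $0\le\rho(v(z+\xi)-L)$, so $L<\infty$ and $L\le Rv(z)$. By (F1), $Rv(z)\le\liminf Rv_n(z)$. Thus $Rv_n\to Rv<\infty$ on $Z$, and $v\in\mathcal C$.

Now fix $x$ and $\varepsilon>0$. Since $\ell(x,\cdot)$ is minimal at $ax$, only $y\in I=Z\cap[-|ax|,|ax|]$ matter in (3). Round $y\in I$ towards zero to a multiple of $\delta>0$. This does not increase $Rv(y)$ or any $Rv_n(y)$. For small $\delta$ it changes $\ell(x,y)$ by at most $\varepsilon$, by uniform continuity. So the infima defining $S_{\beta_n}v_n(x)$ and $S_\beta v(x)$ are all within $\varepsilon$ of the corresponding minima over the finite set $I\cap\delta\mathbb Z$. These minima converge by the first part of the proof, and $\varepsilon$ is arbitrary. ∎

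## 3. Long run exponential cost

The functional to be minimized is

$$J^{e,\gamma}_x(V)=\limsup_{T\to\infty}\frac1T J^{e,\gamma}_{x,T}(V),\qquad J^{e,\gamma}_{x,T}(V)=\ln E_x\Big[\exp\Big\{\gamma\sum_{t=0}^{T-1}\big(f(x_t)+g(u_t)\big)\Big\}\Big].$$

A *selector* of a Bellman equation is a Borel function $\hat u$ such that $\hat u(x)$ attains the infimum for every $x$. We identify it with the strategy $u_t=\hat u(x_t)$.

**THEOREM 3.1.** *Let $\gamma>0$ and assume that*

$$E\Big[\exp\Big\{\gamma\Big(f(cW_1)+g\Big(\frac{-acW_1}{b}\Big)\Big)\Big\}\Big]<\infty. \tag{7}$$

*Then there are a constant $\lambda^e$ and a continuous, convex, even function $v$ such that, for all $x$,*

$$e^{v(x)+\lambda^e}=\inf_u\Big[e^{\gamma(f(x)+g(u))}\,E\,e^{v(ax+bu+cW_1)}\Big], \tag{8}$$

$$0\le\gamma\bar f(x)\le v(x)\le\gamma\Big(\bar f(x)+\bar g\Big(\frac{-ax}{b}\Big)\Big). \tag{9}$$

*Equation (8) has a selector, which is unique and continuous if $g$ is strictly convex. For every $x$, every selector $\hat u$ and every strategy $V$,*

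$$J_x^{e,\gamma}(\hat u)\le\lambda^e\le\liminf_{T\to\infty}\frac1TJ^{e,\gamma}_{x,T}(V_T), \tag{10}$$

*where $V_T=(u_0,\dots,u_{T-2},-ax_{T-1}/b)$.*

*Proof.* Condition (7) is equivalent to (2). With $\lambda=\lambda^e-\gamma(f(0)+g(0))$, the assertions (8) and (9) read

$$v(x)+\lambda=\inf_{y\in\mathbb R}\big[\ell(x,y)+Rv(y)\big],\qquad \gamma\bar f\le v\le h_0. \tag{11}$$

*Step 1. The discounted equation.* Fix $\beta\in(0,1)$, and let $w_0=0$ and $w_{n+1}=S_\beta w_n$. This is a nondecreasing sequence in $\mathcal C$. By (5) and induction, $Rw_n(0)\le K(0)/(1-\beta)$. By (4),

$$w_n\le w_{n+1}\le h_z+Rw_n(z),\qquad z\in Z.$$

Thus (6) holds, and the case $z=0$ shows that $w^\beta=\lim w_n$ is finite. Lemma 2.2 gives $w^\beta\in\mathcal C$ and $w^\beta=S_\beta w^\beta$.

*Step 2. Vanishing discount.* Put $v^\beta=w^\beta-w^\beta(0)\in\mathcal C$ and $\lambda^\beta=(1-\beta)w^\beta(0)\ge0$. Then

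$$v^\beta+\lambda^\beta=S_\beta v^\beta.$$

At $x=0$ this says that $\lambda^\beta=\beta Rv^\beta(0)$. Hence (4) yields

$$\gamma\bar f\le v^\beta\le h_0,\qquad v^\beta\le h_z+Rv^\beta(z)\quad(z\in Z),$$

and in particular $\lambda^\beta\le K(0)$. A convex function lying between $0$ and $h_0$ has Lipschitz constant at most $h_0(r+1)$ on $[-r,r]$. By the Ascoli–Arzelà theorem there is a sequence $\beta_n\to1$ such that $v^{\beta_n}\to v$ locally uniformly and $\lambda^{\beta_n}\to\lambda$. Clearly $\gamma\bar f\le v\le h_0$. Lemma 2.2 gives $v\in\mathcal C$ and $v+\lambda=S_1v$.

If $z\notin Z$, then $Z\subset[-|z|,|z|]$, so $v+\lambda=S_1v\ge h_z$. Therefore $Rv(z)\ge K(z)-\lambda=\infty$. Points outside $Z$ thus do not affect the infimum, and (11) is proved.

*Step 3. Selectors.* By (F1), $Rv$ is lower semicontinuous. The infimum in (11) can be restricted to $|y|\le|ax|$, so it is attained. Thus the set

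$$\{(x,y):|y|\le|ax|,\ \ell(x,y)+Rv(y)\le v(x)+\lambda\}$$

is closed and has nonempty, locally bounded $x$-sections. The least element $\hat y(x)$ of the section is then lower semicontinuous in $x$, and $\hat u(x)=(\hat y(x)-ax)/b$ is a selector. If $g$ is strictly convex, the minimizer is unique. In that case $\hat y$ is locally bounded with a closed graph, hence continuous.

*Step 4. The inequalities (10).* Given a strategy, put $y_t=ax_t+bu_t$ and $C_n=\sum_{t<n}\ell(x_t,y_t)$. Then $J^{e,\gamma}_{x,T}=\rho(C_T)+T\gamma(f(0)+g(0))$. For Borel $\varphi\ge0$, conditioning on $\mathcal F_n$ gives

$$\rho\big(C_{n+1}+\varphi(x_{n+1})\big)=\rho\big(C_n+\ell(x_n,y_n)+R\varphi(y_n)\big). \tag{12}$$

Taking $\varphi=v$ and using (11), we obtain by induction

$$\rho\big(C_n+v(x_n)\big)\ge v(x)+n\lambda,$$

with equality for a selector. Since $v\ge0$, a selector satisfies $\rho(C_T)\le v(x)+T\lambda$. Under $V_T$ we have $C_T=C_{T-1}+h_0(x_{T-1})\ge C_{T-1}+v(x_{T-1})$, so $\rho(C_T)\ge v(x)+(T-1)\lambda$. Dividing by $T$ and letting $T\to\infty$ proves (10). ∎

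**REMARK 3.2.** Theorem 3.1 contains Theorem 8.1 of [3].

- Assumption (52) of [3] is (7) for every $\gamma\in(0,1)$. The other assumption, condition (14) below on the uncontrolled process, has not been used.
- Conclusions (53), (55) and (56) of [3] follow from (8) and (10), and the upper bound in (54) is the one in (9).
- After taking logarithms, the lower bound in (54) is an infimum of $\gamma(\bar f(x)+g(u)-g(ax/b+u))$ over a set containing $u=0$. It is therefore at most $\gamma\bar f(x)$, and (9) implies it.

Theorem 9.1 of [3] assumes, among other things, (7) with $\gamma=1$, and asserts that a chain of equations has a solution $(v^e_n)$. By Theorem 3.1 the constant sequence $v_n^e=v$ has all the required properties.

## 4. Long run additive cost

We turn to the functional

$$J_x^a(V)=\limsup_{T\to\infty}\frac1TE_x\Big[\sum_{t=0}^{T-1}\big(f(x_t)+g(u_t)\big)\Big].$$

**THEOREM 4.1.** *Assume that $E[f(cW_1)+g(-acW_1/b)]<\infty$. Then there are a constant $\lambda^a$ and a convex even function $v$, satisfying (9) with $\gamma=1$, such that*

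$$v(x)+\lambda^a=f(x)+\inf_u\big[g(u)+E\,v(ax+bu+cW_1)\big]. \tag{13}$$

*Selectors exist, and each selector satisfies $J_x^a(\hat u)\le\lambda^a$ for all $x$.*

*Proof.* Take $\gamma=1$ and $\rho(X)=E[X]$. This functional has all the properties listed at the beginning of Section 2 and satisfies (12). The assumption is (2). The proofs above therefore apply unchanged, and (11) becomes (13) with $\lambda^a=\lambda+f(0)+g(0)$. ∎

This contains Theorem 5.1 of [3], without its condition on the discounted cost of the uncontrolled process.

## 5. Optimality of the selectors

The second inequality in (10) concerns strategies modified at the last step. We now give conditions under which no modification is needed. In the next proposition $\rho$ is either of the two functionals used above, and $\lambda$ is the constant constructed in Step 2.

**PROPOSITION 5.1.** *Assume (2), and suppose that $Z=\mathbb R$ or $a=0$. Then $\liminf_{T\to\infty}\rho(C_T)/T\ge\lambda$ for every strategy and every initial state.*

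*Proof.* In both cases the infimum in (3) equals the infimum over $\mathbb R$, since for $a=0$ the latter is attained at $y=0$. The iterates of Step 1 satisfy $Rw_k\ge w_k(0)$, and so

$$\ell(x,y)+Rw_k(y)\ge w_{k+1}(x)+(1-\beta)w_k(0),\qquad x,y\in\mathbb R.$$

Apply (12) with $\varphi=w_k$ and $n=T-1-k$, successively for $k=0,\dots,T-1$. This gives

$$\rho(C_T)\ge w_T(x)+(1-\beta)\sum_{k<T}w_k(0).$$

Hence $\liminf\rho(C_T)/T\ge(1-\beta)w^\beta(0)=\lambda^\beta$. Now let $\beta=\beta_n\to1$. ∎

**COROLLARY 5.2.** *The solutions constructed above have the following properties.*

(i) *Suppose that $Ef(d+cW_1)$ and $Eg(d+acW_1/b)$ are finite for all $d\in\mathbb R$. Then $\lambda^a=\inf_VJ_x^a(V)=J_x^a(\hat u)$ for every $x$ and every selector $\hat u$ of (13).*

(ii) *Suppose that $f$ is not constant, that (7) holds for all $\gamma\in(0,1)$, and that the process with $u\equiv0$ satisfies*

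$$E_x\Big[\exp\Big\{\gamma\sum_{i=0}^\infty\beta^if(x_i)\Big\}\Big]<\infty\qquad\text{for all }x\in\mathbb R,\ \beta,\gamma\in(0,1). \tag{14}$$

*Then, for each $\gamma\in(0,1)$, $\lambda^e=\inf_VJ_x^{e,\gamma}(V)=J_x^{e,\gamma}(\hat u)$ for every $x$ and every selector $\hat u$ of (8).*

*Proof.* By Proposition 5.1 and Theorems 3.1 and 4.1, it suffices to show that $Z=\mathbb R$ when $a\ne0$. In case (i) this follows from $h_z\le h_0$.

In case (ii), the uncontrolled state $x_i$ is symmetric about $a^ix$, so $Ef(x_i)\ge f(a^ix)$. By (14), $\sum_i\beta^if(a^i)<\infty$ for all $\beta\in(0,1)$. Since $f$ grows at least linearly, $|a|\le1$. The term $i=1$ in (14) also shows that $\rho(\gamma f(s+\xi))<\infty$ for all $s\in\mathbb R$ and $\gamma\in(0,1)$.

Fix $z$, take $\theta\in(\gamma,1)$ and put $s=z/(1-\theta)$. The choice $y=az$ is allowed in the definition of $h_z$. Together with the convexity and nonnegativity of $f$, it gives

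$$h_z(z+\xi)\le\gamma f(z+\xi)+\gamma g(a\xi/b)\le\theta\cdot\frac\gamma\theta\big(f(\xi)+g(a\xi/b)\big)+(1-\theta)\,\gamma f(s+\xi).$$

By the convexity of $\rho$, and by (7) with $\gamma/\theta$ in place of $\gamma$, we conclude that $K(z)<\infty$. ∎

Part (i) recovers Corollary 5.2 of [3]. Part (ii) shows that, for our solution, inequality (55) of [3] is an equality and the selector is optimal.

**REMARK 5.3.** The bound $v^\beta\le h_0$ need not provide an integrable majorant, even under all the assumptions of [3]. This is why the functions $h_z$ were introduced.

Take $a=b=1/2$, $c=1$, $f(x)=x^2$ and $g(u)=e^{u^2}-1$, and let $W_1$ have a density proportional to $e^{-f-g}$. Then (7) holds for all $\gamma\in(0,1)$. For the uncontrolled process, the Cauchy–Schwarz inequality gives

$$\sum_{i\ge0}\beta^ix_i^2\le4x^2+4\sum_{j\ge1}\beta^jW_j^2.$$

Since $Ee^{4\beta^jW_1^2}\le(Ee^{4W_1^2})^{\beta^j}$ and $Ee^{4W_1^2}<\infty$, condition (14) holds as well. Nevertheless $Rh_0(y)=\infty$ for every $y\ne0$.

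In this example $(h_0,K(0))$ is therefore a second solution of (11). Our solution $v\le h_0$ differs from $h_0$, because $Rv$ is finite on $Z=\mathbb R$. As the density is positive, $\lambda=Rv(0)<K(0)$. So the optimality in Corollary 5.2 is a property of the constructed solution and does not follow from (8) and (9) alone.

## References

[1] R. Cavazos-Cadena, D. Hernández-Hernández, *Contractive approximations for the Varadhan's function on a finite Markov chain*, Theory Probab. Appl. 52 (2008), 315–323.

[2] R. Cavazos-Cadena, D. Hernández-Hernández, *Discounted approximations for risk-sensitive average criteria in Markov decision chains with finite state space*, Math. Oper. Res. 36 (2011), 133–146.

[3] T. Duncan, B. Pasik-Duncan, Ł. Stettner, *Bellman equations for scalar linear convex stochastic control problems*, Banach Center Publ. 122 (2020), 77–92.

[4] E. Fernández-Gaucherand, S. I. Marcus, A. Arapostathis, *Convex stochastic control problems*, in: Proc. 31st IEEE Conference on Decision and Control, Tucson, 1992.

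[5] L. P. Hansen, T. J. Sargent, *Discounted linear exponential quadratic Gaussian control*, IEEE Trans. Automat. Control 40 (1995), 968–971.

[6] A. Jaśkiewicz, *Average optimality for risk-sensitive control with general state space*, Ann. Appl. Probab. 17 (2007), 654–675.

[7] D. Jelito, Ł. Stettner, *Long-run risk-sensitive portfolio optimisation with proportional transaction costs and log Lévy asset prices*, arXiv:2608.18676 (2026).
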